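# Rapid Influence Maximization Beyond One Step: The Approximability of the Weighted Fixed-Latency Problem on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the positive influence dominating set (PIDS) problem, a minimum-weight seed set must activate a network in one step. Raghavan and Zhang (2022) gave a strong formulation for it and left open the case in which influence may spread for $\lambda$ steps. We determine how well that problem can be approximated for every fixed latency $\lambda$ and every fixed bound $k$ on the thresholds. On graphs of large maximum degree $\Delta$, the answer, up to constant factors depending on $\lambda$ and $k$, is

$$\Delta^{\sum_{t=1}^{\lambda-1}(1-k^{-t})}\,(\ln\Delta)^{1/k^{\lambda-1}}.$$

We give a compact extended formulation that is exact on trees and whose worst-case integrality gap has this order. A polynomial-time randomized rounding attains the bound. A randomized reduction from Unique Games, combined with the Unique Games Theorem of a recent preprint (OpenAI 2026), shows that no polynomial-time algorithm or relaxation improves this order unless NP ⊆ BPP. For unrestricted thresholds, the corresponding answer is $\Delta^{\lambda-1}$ up to polylogarithmic factors. The lower bounds use node weights.

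**Keywords:** rapid influence maximization • latency • target set selection • strong formulation • integrality gap • hardness of approximation

## 1. Introduction

A firm that seeds a product in a social network cannot wait indefinitely for word of mouth, because campaigns have end dates. Kempe et al. (2003) cast the choice of seeds as an optimization problem, and Chen (2009) introduced its deterministic minimization form, target set selection (TSS). Strong integer programming formulations are known when influence may spread for any number of steps (Raghavan and Zhang 2019) and when it may spread for one step (Raghavan and Zhang 2022). The latter paper closes by singling out a prescribed number of steps as the next challenge, since neither formulation applies to it directly.

We call this the *$\lambda$-PIDS problem*. The input is an undirected graph $G=(V,E)$. Node $i$ has neighborhood $n(i)$, weight $b_i\ge0$, and an integer threshold $1\le g_i\le |n(i)|$. A seed set $T\subseteq V$ activates the sets

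$$A_0=T,\qquad A_t=A_{t-1}\cup\{i:\ |n(i)\cap A_{t-1}|\ge g_i\}.$$

The set $T$ is *feasible* if $A_\lambda=V$, and OPT denotes the least weight of a feasible set. The case $\lambda=1$ is the PIDS problem. Throughout, $\Delta\ge3$ is an upper bound on the degrees.

We ask how strong a tractable formulation of this problem can be, and which formulation has that strength.

### 1.1. Related Literature

When $\lambda=1$, or when all thresholds equal one, the problem is a covering problem with approximability $\Theta(\ln\Delta)$; see Rajagopalan and Vazirani (1998), Trevisan (2001), and Dinh et al. (2014a). For $\lambda=1$, Raghavan and Zhang (2022) described the polytope on trees and characterized when their inequalities define facets on arbitrary graphs.

For larger $\lambda$, Cicalese et al. (2014) solved the unweighted problem on trees and, with $\lambda$ fixed, on graphs of bounded clique-width. They also noted that the $2^{\log^{1-\varepsilon}|V|}$ inapproximability of Chen (2009) persists with a bounded number of steps. Dinh et al. (2014b) studied seeding with few hops for time-critical campaigns.

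The closest work on approximation is by Charikar et al. (2016). They gave a sublinear approximation for bounded-round TSS and polynomial hardness under a planted dense subgraph conjecture. Chlamtáč et al. (2023) gave sublinear approximations for the related problem on bounded-depth monotone circuits. These bounds are in terms of the instance size and do not match. We know of no earlier result that determines even the exponent of $\Delta$ when the latency and the largest threshold are both at least two.

We use several established ideas.

- Activation times serve as node labels in Guggiola and Semerjian (2015). Making label distributions agree along edges is the standard local relaxation for graphical models (Wainwright and Jordan 2008).
- Our rounding constructs a spread measure (see Frankston et al. 2021), applies the inequality of Janson (1990), and repairs failures as in Srinivasan (2001).
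- The exponent is related to the recursion for random seeding on a regular tree (see Coja-Oghlan et al. 2015).
- Our reduction uses influence decoding (Khot et al. 2007), pairwise independent tests (Austrin and Mossel 2009, Mossel 2010), and random sparsification (Austrin et al. 2011).

Kumar et al. (2011) turn integrality gaps of covering problems into Unique Games hardness. Their framework does not control degrees or provide the shared intermediate nodes needed here.

### 1.2. Contributions and Organization of the Rest of this Paper

Define

$$\kappa=\sum_{t=1}^{\lambda-1}(1-k^{-t}),\qquad K=k^{\lambda-1},\qquad \Phi(\Delta)=\Delta^{\kappa}(\ln\Delta)^{1/K}.$$

We introduce a time-indexed formulation and a strengthening of it by flows. Their linear programming (LP) relaxations have polynomial size and optimal values $z_T\le z_F\le\mathrm{OPT}$.

**Theorem 1.** *Fix $\lambda,k\ge1$. There are constants $c,C>0$ such that, for every sufficiently large $\Delta$, the following hold for weighted instances with degrees at most $\Delta$ and thresholds at most $k$.*

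*(a) A randomized polynomial-time algorithm returns a feasible set of expected weight at most $C\,\Phi(\Delta)\,z_F$.*

*(b) Some instance has $\mathrm{OPT}>c\,\Phi(\Delta)\,z_F$.*

*(c) Given the Unique Games Theorem, and unless NP ⊆ BPP, no randomized polynomial-time algorithm has expected approximation ratio at most $c\,\Phi(\Delta)$, and no relaxation computable in polynomial time has gap at most $c\,\Phi(\Delta)$.*

*Parts (b) and (c) hold even if every threshold equals $k$ and there are only three distinct weights.*

**Theorem 2.** *Fix $\lambda\ge2$, and consider weighted instances with degrees at most $\Delta$ and unrestricted thresholds.*

*(a) A deterministic polynomial-time algorithm returns a feasible set of weight at most $2(2+\ln\Delta)(\Delta+1)^{\lambda-1}z_T$.*

*(b) For some $c>0$ and every sufficiently large $\Delta$, parts (b) and (c) of Theorem 1 hold, under the same assumptions, with $\Phi(\Delta)$ replaced by $\Delta^{\lambda-1}/(\ln\Delta)^{2\lambda-2}$.*

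Only the computational hardness statements use the Unique Games Theorem. Without it, they are hardness results under Khot's (2002) conjecture.

Table 1 lists the first cases. Allowing a second step already changes the answer from logarithmic to polynomial in $\Delta$.

**Table 1.** Order of the Best Approximation Ratio

| | $k=1$ | $k=2$ | $k=3$ | Unrestricted |
|---|---|---|---|---|
| $\lambda=1$ | $\ln\Delta$ | $\ln\Delta$ | $\ln\Delta$ | $\ln\Delta$ |
| $\lambda=2$ | $\ln\Delta$ | $\Delta^{1/2}(\ln\Delta)^{1/2}$ | $\Delta^{2/3}(\ln\Delta)^{1/3}$ | $\Delta^{1\pm o(1)}$ |
| $\lambda=3$ | $\ln\Delta$ | $\Delta^{5/4}(\ln\Delta)^{1/4}$ | $\Delta^{14/9}(\ln\Delta)^{1/9}$ | $\Delta^{2\pm o(1)}$ |

*Note.* The first row and first column were known. The other entries are optimal under the assumptions of Theorem 1(c).

Section 2 presents the formulations. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 concludes. Four technical lemmas are proved in the electronic companion that follows the references.

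## 2. Formulations for the λ-PIDS Problem

The first formulation gives each node a time in $\{0,\dots,\lambda\}$. The binary variable $x_i^t$ indicates that $i$ has time $t$. For an edge $\{i,j\}$, the binary variable $y_{ij}^{ts}=y_{ji}^{st}$ indicates that $i$ has time $t$ and $j$ has time $s$.

$$\text{(BIP-T)}\qquad\text{Minimize }\sum_{i\in V}b_ix_i^0\quad\text{subject to}$$

$$\sum_{t=0}^{\lambda}x_i^t=1\qquad\forall i\in V,\tag{1}$$

$$\sum_{s=0}^{\lambda}y_{ij}^{ts}=x_i^t\qquad\forall i\in V,\ j\in n(i),\ 0\le t\le\lambda,\tag{2}$$

$$\sum_{j\in n(i)}\sum_{s<t}y_{ij}^{ts}\ge g_ix_i^t\qquad\forall i\in V,\ 1\le t\le\lambda.\tag{3}$$

Constraint (3) says that a node with positive time has at least $g_i$ earlier neighbors.

The second formulation, BIP-F, also makes each node $r$ send one unit of flow backward in time to the seeds. Write $n[i]=n(i)\cup\{i\}$. For each $r$, it adds nonnegative continuous variables $w_i^{r,t}$ and $f_{ij}^{r,t}$ with the following constraints, for all $i\in V$ and $1\le t\le\lambda$:

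$$w_i^{r,\lambda}=\mathbf 1[i=r],\qquad w_i^{r,t}=\sum_{j\in n[i]}f_{ij}^{r,t},\qquad w_i^{r,t-1}=\sum_{j\in n[i]}f_{ji}^{r,t},\tag{4}$$

$$g_if_{ij}^{r,t}\le\sum_{l\in n(i)}f_{il}^{r,t}\qquad\forall j\in n(i),\tag{5}$$

$$w_i^{r,0}\le x_i^0.\tag{6}$$

Flow may wait at a node. By (5), no neighbor receives more than a $1/g_i$ share of the flow that leaves $i$. Let LP-T and LP-F be the relaxations, with values $z_T$ and $z_F$.

**Proposition 1.** *In both formulations, the vectors $x^0$ of integer solutions are exactly the incidence vectors of feasible sets.*

**Proof.** In an integer solution, induction with (3) shows that a node with time $t$ lies in $A_t$. Conversely, given a feasible set, give each node its first activation time. Route the flow so that $w^{r,t}$ is supported on $A_t$: flow at $i\in A_{t-1}$ waits, and flow at $i\in A_t\setminus A_{t-1}$ is split equally among $g_i$ neighbors in $A_{t-1}$. Then (1)–(6) hold. □

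The next proposition shows that the formulations extend those of Raghavan and Zhang (2022) and remain exact on trees.

**Proposition 2.** *On trees, LP-T and LP-F both project onto the convex hull of the feasible sets. For $\lambda=1$ and any graph, the projection of LP-T onto $x=x^0$ is given by $0\le x\le1$ and the Raghavan–Zhang inequalities*

$$(g_i-q)x_i+\sum_{j\in S}x_j\ge g_i-q\qquad(i\in V,\ S\subseteq n(i),\ q=|n(i)\setminus S|).$$

**Proof.** Take a solution of LP-T. Suppose $x_i^t>0$ and $t\ge1$, and put $a_j=\sum_{s<t}y_{ij}^{ts}/x_i^t$. The vector $a$ lies in the integral polytope $\{a\in[0,1]^{n(i)}:\sum_j a_j\ge g_i\}$. Hence there is a random set $J\subseteq n(i)$ with $|J|\ge g_i$ and $\Pr(j\in J)=a_j$. For $t=0$, take $J=\emptyset$.

Draw the time $t$ of $i$ according to $x_i$, and then draw $J$. Give each $j\in J$ a time $s<t$ and each other neighbor a time $s\ge t$, with probability proportional to $y_{ij}^{ts}$. This defines a distribution on the star of $i$ that always meets the requirement of $i$ and has marginal $y_{ij}$ on each edge.

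On a tree, sample the star of a root. Proceeding downward, sample each star conditionally on the times on its parent edge. The edge marginals agree, so every star has its prescribed distribution. The nodes with time zero form a random feasible set with mean $x^0$. This proves the claim for LP-T, and Proposition 1 then gives it for LP-F.

For $\lambda=1$, (2) gives $y_{ij}^{10}\le\min\{1-x_i,x_j\}$. The choice $y_{ij}^{00}=\max\{0,x_i+x_j-1\}$ attains this bound in both directions. The projection is therefore defined by $\sum_{j\in n(i)}\min\{1-x_i,x_j\}\ge g_i(1-x_i)$. Expanding the minima gives the stated inequalities. □

## 3. Strength of the LP Relaxations

Fix an optimal solution of the relaxation under consideration. Write $x_i=x_i^0$ and $X_i^t=x_i^0+\dots+x_i^t$.

### 3.1. Unrestricted Thresholds

Let $B_t=\{i:X_i^t\ge(\Delta+1)^{t-\lambda}\}$, so that $B_\lambda=V$.

**Lemma 1.** *For $t\ge1$, every $i\in B_t\setminus B_{t-1}$ has at least $g_i$ neighbors in $B_{t-1}$. Consequently, $B_0$ is feasible, and so is any set that activates $B_1$ in one step.*

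**Proof.** Put $m=X_i^t-x_i$. Summing (3) over the times $1,\dots,t$ and using (2) at both ends of each edge gives

$$\sum_{j\in n(i)}\min\{m,X_j^{t-1}\}\ge g_im.\tag{7}$$

Let $\theta=(\Delta+1)^{t-1-\lambda}$. For $i\in B_t\setminus B_{t-1}$ we have $x_i<\theta$, so $m>\Delta\theta$. If fewer than $g_i$ neighbors were in $B_{t-1}$, the left side of (7) would be at most $(g_i-1)m+\Delta\theta<g_im$. □

**Proof of Theorem 2(a).** Put $\theta=(\Delta+1)^{1-\lambda}$ and $x'_j=\min\{1,2x_j/\theta\}$. Select every node with $x'_j=1$. Any other $i\in B_1$ has $x_i^1>\theta/2$, so (7) with $t=1$ gives $\sum_{j\in n(i)}x'_j\ge g_i$.

Thus $x'$ is a fractional multicover of these nodes by neighborhoods, each of size at most $\Delta$ and usable once. The greedy algorithm finds an integral multicover costing at most $1+\ln\Delta$ times the fractional optimum (Rajagopalan and Vazirani 1998). The two selections together cost at most $(2+\ln\Delta)\sum_jb_jx'_j$, and their union is feasible by Lemma 1. □

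### 3.2. Thresholds at Most k

We now use LP-F. Constants in this subsection depend only on $\lambda$ and $k$. Let $\alpha=\Gamma\,\Phi(\Delta)$, where $\Gamma\ge1$ is a constant chosen below.

**Algorithm 1** (Rounding LP-F)

1. Put each node $i$ in $T$ independently with probability $\hat x_i=\min\{1,\alpha x_i\}$.
2. For every $r$ that this set fails to activate by time $\lambda$, add all nodes of $B_0$ within distance $\lambda$ of $r$.

Activation is monotone, and the status of $r$ at time $\lambda$ depends only on the seeds within distance $\lambda$. The output is therefore feasible by Lemma 1.

To bound the probability that Step 1 fails at $r$, we turn the flow of $r$ into a random certificate of activation. We omit the superscript $r$.

Call the vertices of the complete $k$-ary tree of depth $\lambda$ *positions*. Each position holds a node of $G$, and the root holds $r$. A position at depth $d<\lambda$ that holds $i$ acts as follows, with $t=\lambda-d$.

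- With probability $f_{ii}^t/w_i^t$ it *waits*, and all its children hold $i$.
- Otherwise it *branches*, and its children hold independent samples from $n(i)$, drawn with probabilities proportional to $f_{ij}^t$.

The *state* of such a position is its node together with its choice to wait or branch. By (4), a position at depth $d$ holds $i$ with probability $w_i^{\lambda-d}$. By (6), a leaf holds $i$ with probability at most $x_i$.

An outcome is *valid* if, at every branching position holding a node $i$, the first $g_i$ children hold distinct nodes. If all leaves of a valid outcome hold seeds, induction up the tree shows that $r\in A_\lambda$. By (5), each branching meets the condition with conditional probability at least $g_i!/g_i^{g_i}\ge e^{-k}$. So an outcome is valid with probability at least $c_0=e^{-kI}$, where $I$ is the number of nonleaf positions.

Put $\delta=c_0/(2^{\lambda+1}I)$. A state at depth $d<\lambda$ is *rare* if its probability is below $\delta\Delta^{-d}$. At most $2(\Delta+1)^d\le2^\lambda\Delta^d$ states can occur at depth $d$, so a rare state occurs somewhere with probability at most $c_0/2$. Call an outcome *good* if it is valid and has no rare state. Then $\Pr(\text{good})\ge c_0/2$.

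**Lemma 2.** *There is a constant $C_1$ such that every set $S$ of $s$ nodes, $1\le s\le k^\lambda$, satisfies*

$$\Pr(\text{good, and every node of }S\text{ is held by a leaf})\le C_1\,\Delta^{\kappa s-\mathbf 1[s<K]/K}\prod_{i\in S}x_i.$$

**Proof.** There are at most $k^{\lambda s}$ ways to assign the nodes of $S$ to distinct leaves. Fix one, and let $Y$ be the union of the paths from the root to these leaves. For $u\in Y$, let $E_u$ be the event that the assigned leaves at or below $u$ hold their assigned nodes and that no position of $Y$ at or below $u$ has a rare state.

Suppose $u$ has depth $d<\lambda$ and children $u_1,\dots,u_h$ in $Y$. Given the state $\sigma$ of $u$, the events $E_{u_a}$ are independent. If $\sigma$ is not rare, then

$$\Pr(E_{u_a}\mid\sigma)\le\Pr(E_{u_a})/\Pr(\sigma)\le\Pr(E_{u_a})\,\Delta^d/\delta.$$

Use this for all children but one, and average over $\sigma$. This gives

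$$\Pr(E_u)\le(\Delta^d/\delta)^{h-1}\prod_{a=1}^h\Pr(E_{u_a}).$$

Let $n_d$ count the positions of $Y$ at depth $d$, so $n_0=1$ and $n_\lambda=s$. Iterating the last inequality bounds the probability at the root by $\delta^{1-s}\Delta^{\gamma}\prod_{i\in S}x_i$, where

$$\gamma=\sum_{d=0}^{\lambda-1}d\,(n_{d+1}-n_d)=\sum_{d=1}^{\lambda-1}(s-n_d).$$

Since $n_d\ge sk^{d-\lambda}$, we have $\gamma\le\kappa s$. If $s<K$, then $\lambda\ge2$ and $n_1\ge1\ge s/K+1/K$, so $\gamma\le\kappa s-1/K$. □

We use Janson's (1990) inequality in the following form. Let $T$ contain elements independently, let $I_a$ indicate that a nonempty set $\Lambda_a$ is contained in $T$, and let $Z=\sum_ac_aI_a$ with $c_a\ge0$. Then

$$\Pr(Z=0)\le\exp\Big(-\frac{(\mathbb EZ)^2}{2\Sigma}\Big),\qquad\Sigma=\sum_{(a,a'):\,\Lambda_a\cap\Lambda_{a'}\ne\emptyset}c_ac_{a'}\,\mathbb E[I_aI_{a'}].$$

The sum includes $a=a'$. This weighted form follows from the unweighted one by repeating sets, scaling, and continuity.

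**Proof of Theorem 1(a).** Fix $r$. For each good outcome $o$ of positive probability, let $\Lambda_o$ consist of the nodes $i$ at its leaves with $\hat x_i<1$. These nodes have $\hat x_i=\alpha x_i>0$. If some $\Lambda_o$ is empty, Step 1 surely activates $r$. Otherwise, for the set $T$ of Step 1, let

$$Z=\sum_{o\text{ good}}\Pr(o)\,\frac{\mathbf 1[\Lambda_o\subseteq T]}{\prod_{i\in\Lambda_o}\hat x_i}.$$

Then $\mathbb EZ\ge c_0/2$, and $Z>0$ implies that $r$ is activated. Moreover,

$$\Sigma=\sum_{\Lambda_o\cap\Lambda_{o'}\neq\emptyset}\frac{\Pr(o)\Pr(o')}{\prod_{i\in\Lambda_o\cap\Lambda_{o'}}\alpha x_i}\le\sum_{o\text{ good}}\Pr(o)\sum_{\emptyset\ne S\subseteq\Lambda_o}\frac{\Pr(o'\text{ good},\ S\subseteq\Lambda_{o'})}{\prod_{i\in S}\alpha x_i}.$$

By Lemma 2, an inner term with $|S|\ge K$ is at most $C_1/(\Gamma\ln\Delta)$. One with $|S|<K$ is at most $C_1\Delta^{-1/K}/\Gamma\le C_1K/(\Gamma\ln\Delta)$. Hence $\Sigma\le2^{k^\lambda}C_1K/(\Gamma\ln\Delta)$. For a large enough constant $\Gamma$, Step 1 fails at $r$ with probability at most $(\Delta+1)^{-2\lambda}$.

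At most $(\Delta+1)^\lambda$ nodes lie within distance $\lambda$ of a node $i\in B_0$. Step 2 therefore adds $i$ with probability at most $(\Delta+1)^{-\lambda}\le x_i$. The expected weight of the output is at most $(\alpha+1)z_F$. □

## 4. Limits on Formulations and Algorithms

A *unique game* consists of a bipartite graph $(U,\mathcal E)$ without isolated vertices, an alphabet $[M]$, and mutually inverse permutations $\pi_{vu},\pi_{uv}$ of $[M]$ for each edge $\{v,u\}$. A labeling $\sigma:U\to[M]$ satisfies this edge if $\sigma(u)=\pi_{vu}(\sigma(v))$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Unique Games Theorem** (conjectured by Khot 2002; OpenAI 2026, theorem 1.1). *For every fixed $\varepsilon\in(0,1/2)$, there is an $M$ for which it is NP-hard to distinguish games of value at least $1-\varepsilon$ from games of value at most $\varepsilon$.*

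From a game we build a random layered network in which each node above the bottom layer has $D=\Theta(\Delta)$ inputs. A good labeling yields seeds whose density grows by a factor of about $D/k$ per step. Without a good labeling, a small density $p$ should grow to only about $(Dp)^k$, as it does for a random set.

The main obstacle is that the game graph may expand poorly. Seeds could then gain by concentrating in small regions of it, because $p\mapsto(Dp)^k$ is convex. We prevent this by joining successive layers through walks of rapidly decreasing length.

### 4.1. Construction of the Instances

We say "vertex" for the game and "node" for the network. Let $\mu$ be the degree-proportional distribution on $U$. A walk in the game graph carries the composition $\pi$ of the permutations along it, and $\pi$ acts on strings $\chi\in\{0,1\}^M$ by $(\pi\chi)_{\pi(\ell)}=\chi_\ell$. For the unconditional results, we also allow the *empty game*, which has one edge and $M=0$.

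Let $\Delta$ be sufficiently large in terms of $\lambda$, and let $1\le k\le\lceil\ln\Delta\rceil$. Set

$$Q=\lfloor\Delta/(4k)\rfloor-1,\quad D=k(Q+1),\quad\eta=2^{-D},\quad q_j=Q^{j-\lambda},\quad W=(\Delta+1)^{\lambda+1}.$$

Thus $\Delta/5\le D\le\Delta/4$. Define densities and walk parameters by

$$p_{\lambda-1}=\frac{\ln D}{32\lambda D},\qquad p_{j-1}=\min\Big\{\frac{(p_j/12)^{1/k}}{16\lambda D},\ \frac{p_j}{8\lambda\ln D}\Big\}\quad(1\le j<\lambda),\tag{8}$$

$$m_\lambda=1,\qquad m_j=m_{j+1}^2/\eta^4\quad(1\le j<\lambda).\tag{9}$$

Each step of (8) loses a factor of at most $D^2$, so $\eta\le D^{-2\lambda}\le p_0\le\dots\le p_{\lambda-1}$.

A random string has *bias* $q$ if its bits are independent and equal one with probability $q$. *Applying noise* to it means resampling each bit, with the same bias, independently with probability $\eta$.

**Masks.** A *mask* is a random vector in $\{0,1\}^D$ made of $k$ independent blocks of length $Q+1$. A block is all ones with probability $Q^{-2}$, and otherwise is a uniformly random unit vector. Each bit equals one with probability $Q^{-2}+(1-Q^{-2})/(Q+1)=1/Q$, and any two bits both equal one with probability $Q^{-2}$. So the bits are pairwise independent, and yet every mask has at least $k$ ones.

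**Layers.** There are layers $L_0,\dots,L_\lambda$, each with $N=2|\mathcal E|Q^{\lambda M}/\eta$ nodes. Every node has a *type* $(v,\omega)\in U\times\{0,1\}^M$. Types are allotted so that a uniform node of $L_j$ has $v\sim\mu$ and, independently, $\omega$ of bias $q_j$. The number of nodes of each type is then a multiple of $1/\eta$.

**Inputs.** Independently, each node of type $(v,\omega)$ in $L_j$, $j\ge1$, chooses $D$ *inputs* as follows.

1. For each $\ell\in[M]$, draw an independent mask $(\xi_\ell^1,\dots,\xi_\ell^D)$ and put $\chi_\ell^h=\omega_\ell\xi_\ell^h$.
2. Independently for each $h\in[D]$, apply noise with bias $q_{j-1}$ twice to $\chi^h$, obtaining $\tilde\chi^h$.
3. Independently for each $h$, take a random walk of length $2m_j$ from $v$, with endpoint $u_h$ and permutation $\pi_h$. The $h$th input is a uniform node of type $(u_h,\pi_h\tilde\chi^h)$ in $L_{j-1}$.

Each input of a uniform node of $L_j$ is uniform in $L_{j-1}$. A node is *overloaded* if it is an input of more than $2D$ nodes. Join every node by a single edge to each of its inputs that is not overloaded.

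**Timers and weights.** Attach a private *timer* to each layer node $z$. It consists of groups $C_0,\dots,C_{s-1}$ of $k$ new nodes each, where $s=\lambda+1$ if $z\in L_\lambda$ and $s=\lambda$ otherwise. Make $C_0$ a clique, and completely join consecutive members of $C_0,\dots,C_{s-1},\{z\}$.

Nodes in the groups $C_0$ have weight $0$. Nodes of $L_0$ have weight $1$, and all other nodes have weight $W$. Every threshold is $k$. All degrees lie between $k$ and $3D+k\le\Delta$.

The weight-zero nodes activate everything outside $L_\lambda$ by time $\lambda$. They are at distance more than $\lambda$ from $L_\lambda$, so they do not help to activate it.

We will use three Chernoff bounds for a sum $Z$ of independent indicators: $\Pr(Z\ge2R)\le(e/4)^R$ if $R\ge\mathbb EZ$; $\Pr(Z\ge R)\le2^{-R}$ if $R\ge6\mathbb EZ$; and $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$.

### 4.2. Instances with a Cheap Solution

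The *unfolding* of a layer node is the $D$-ary tree listing its inputs, their inputs, and so on down to $L_0$. The node is *clean* if its unfolding has no repeated node and no overloaded node below the root. The inputs of a clean node are $D$ distinct clean neighbors.

**Lemma 3.** *A uniform node of $L_\lambda$ is unclean with probability $e^{-\Omega(D)}$.*

**Proof.** See Section EC.1.1. □

**Lemma 4.** *(i) If the game has value at least $1-\eta/m_1$, then $\mathrm{OPT}\le2NQ^{-\lambda}$ with probability at least $0.9$. (ii) For every game, including the empty one, $z_F\le2NQ^{-\lambda}$ with probability at least $0.9$.*

**Proof.** (i) Let $\sigma$ be an optimal labeling. Call a node of type $(v,\omega)$ *marked* if $\omega_{\sigma(v)}=1$. All of $L_\lambda$ is marked, because $q_\lambda=1$. Select the weight-zero nodes and the $NQ^{-\lambda}$ marked nodes of $L_0$.

Suppose $z\in L_\lambda$ is clean, every walk in its unfolding uses only satisfied edges, and no node in the unfolding resamples the bit $\sigma(v)$ in Step 2, where $v$ is that node's vertex. Every mask has at least $k$ ones, so each marked node of the unfolding outside $L_0$ has at least $k$ marked inputs. By induction on the layer, $z$ is active by time $\lambda$.

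For uniform $z$, each entry of the unfolding is uniform in its layer and independent of the choices made in that layer. Each step of its walks therefore crosses a uniform edge of the game. So the conditions above fail with probability at most

$$e^{-\Omega(D)}+2D^\lambda(2\eta+2\eta)=e^{-\Omega(D)}.$$

Select also the nodes of $L_\lambda$ for which they fail. Their expected weight is $WNe^{-\Omega(D)}\le NQ^{-\lambda}/10$, and Markov's inequality finishes the proof.

(ii) Let $\beta=k/D\le1/Q$, and draw a single uniform number $\upsilon\in[0,1]$. Assign times as follows.

- A timer node in $C_t$ gets time $t$.
- A clean node of $L_j$ gets time $j$ if $\upsilon\le\beta^{\lambda-j}$, and time $\lambda$ otherwise.
- An unclean node gets time $0$ if it is in $L_\lambda$, and time $\lambda$ otherwise.

Let $x$ and $y$ be the node and edge marginals. They satisfy (1) and (2). For a clean node of $L_j$ and $t=j\ge1$, the inputs contribute $D\beta^{\lambda-j+1}=k\beta^{\lambda-j}$ to (3), as required. The timers supply all other nontrivial cases of (3).

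The flow of a clean node of $L_\lambda$ is split equally among the inputs at every step. It delivers $D^{-\lambda}\le\beta^\lambda$ to each leaf of the unfolding. The flow of an unclean node of $L_\lambda$ waits. Every other flow descends a timer in equal shares and then waits in $C_0$. Thus (4)–(6) hold.

The cost is at most $N\beta^\lambda$ plus $W$ times the number of unclean nodes of $L_\lambda$. Apply Lemma 3 and Markov's inequality. □

### 4.3. Instances with No Cheap Solution

For a function $F$ of a biased string, let $\mathcal NF(\chi)$ be the expected value of $F$ after noise is applied to $\chi$. Let $\mathbb E_\ell$ average over bit $\ell$, and put $\nabla_\ell F=F-\mathbb E_\ell F$. The *influence* of $\ell$ is $\mathrm{Inf}_\ell(F)=\mathbb E(\nabla_\ell F)^2$. Call $F$ *$\tau$-flat* if $\mathrm{Inf}_\ell(\mathcal NF)\le\tau$ for every $\ell$.

We first state three lemmas. The first says that flat functions behave like random sets.

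**Lemma 5.** *There is $\tau>0$, depending only on $\lambda,k,\Delta$, with the following property. Let $1\le j\le\lambda$. Let $F:\{0,1\}^M\to[0,1]$ be $\tau$-flat with $\mathbb EF\le8\lambda p_{j-1}$, both under bias $q_{j-1}$. Draw $\omega$ with bias $q_j$ and $\chi^1,\dots,\chi^D$ as in Step 1. Given these, let $Z$ count the successes among $D$ independent trials with success probabilities $\mathcal N^2F(\chi^h)$. Then*

$$\Pr(Z\ge k)\le p_j/12+\eta\quad\text{if }j<\lambda,\qquad\qquad\Pr(Z=0)\ge D^{-1/2}-\eta\quad\text{if }j=\lambda.$$

**Proof.** See Section EC.1.2. □

Fix this $\tau\le1$ and set $\varepsilon=\min\{\eta^2\tau^2/16,\ \eta/m_1\}$. Neither number depends on $M$.

**Lemma 6.** *Suppose the game is empty or has value at most $\varepsilon$. Given functions $f_u:\{0,1\}^M\to[0,1]$ and $m\ge1$, let $F_v(\chi)=\mathbb Ef_u(\pi\chi)$, where $u$ and $\pi$ come from a random walk of length $2m$ from $v$. For any bias in $(0,1)$, the vertices $v$ for which $F_v$ is not $\tau$-flat have $\mu$-measure at most $\eta$.*

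**Proof.** See Section EC.1.3. □

The third lemma deals with poor expansion. Let $P$ be the two-step walk operator on $L^2(\mu)$. It is self-adjoint with spectrum in $[0,1]$. For $U'\subseteq U$, let $\partial(U')$ be the probability that a two-step walk started from $\mu$ has exactly one endpoint in $U'$. Then $\partial(U'\cap U'')\le\partial(U')+\partial(U'')$. Also, a walk of length $2m$ started from $\mu$ begins in $U'$ and ends outside it with probability at most $m\,\partial(U')$.

**Lemma 7.** *Let $a:U\to[0,1]$ have mean at most $p>0$ under $\mu$, and let $m\ge1$. There is $U'\subseteq U$ with*

$$\mu(U')\ge1-\frac1{4\lambda},\qquad P^ma\le8\lambda p\ \text{ on }U',\qquad\partial(U')\le\frac1{4\lambda p\sqrt m}.$$

**Proof.** See Section EC.1.4. □

**Lemma 8.** *If the game is empty or has value at most $\varepsilon$, then $\mathrm{OPT}>p_0N$ with probability at least $0.9$.*

**Proof.** Fix $S_0\subseteq L_0$ with $|S_0|\le p_0N$. Let $S_j$ be the set of nodes of $L_j$ with at least $k$ inputs in $S_{j-1}$, counted with multiplicity.

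We expose the choices of $L_1,L_2,\dots$ in this order and construct sets $U=U_0\supseteq U_1\supseteq\dots\supseteq U_\lambda$. Let $S'_j$ consist of the nodes of $S_j$ whose vertex lies in $U_j$. We aim to maintain $|S'_j|\le p_jN$ for $j<\lambda$.

*Constructing $U_j$.* Condition on the layers below $L_j$, and suppose the bound has held so far. Let $f_u(\chi)$ be the fraction of the nodes of type $(u,\chi)$ in $L_{j-1}$ that belong to $S'_{j-1}$. Under bias $q_{j-1}$, the function $a(u)=\mathbb Ef_u$ has mean at most $p_{j-1}$. Apply Lemma 7 with $p=p_{j-1}$ and $m=m_j$, and put $U_j=U_{j-1}\cap U'$.

Then $\mu(U_j)\ge3/4$. For $j<\lambda$, (9) gives

$$\partial(U_j)\le\sum_{i=1}^j\frac1{4\lambda p_{i-1}\sqrt{m_i}}\le\frac1{\eta\sqrt{m_j}}=\frac{\eta}{m_{j+1}}.\tag{10}$$

Also $\partial(U_0)=0$.

Define $F_v$ as in Lemma 6 with $m=m_j$, and consider a uniform node of $L_j$ with vertex $v$. Given $v$ and $\chi^1,\dots,\chi^D$, its inputs lie in $S'_{j-1}$ independently, with probabilities $\mathcal N^2F_v(\chi^h)$. We have three facts.

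- If $v\in U_j$, then $\mathbb EF_v=(P^{m_j}a)(v)\le8\lambda p_{j-1}$.
- By Lemma 6, $F_v$ fails to be $\tau$-flat with probability at most $\eta$.
- By (10) for $U_{j-1}$, the probability that $v\in U_j$ and some input has its vertex outside $U_{j-1}$ is at most $D\eta$.

*Layers $j<\lambda$.* These facts and Lemma 5 give

$$\mathbb E|S'_j|\le\big(p_j/12+(D+2)\eta\big)N\le p_jN/6.$$

The nodes of $L_j$ choose independently, so $|S'_j|>p_jN$ has probability at most $2^{-p_jN}$.

*The top layer.* For $j=\lambda$, the expected fraction of nodes with no input in $S_{\lambda-1}$ is at least

$$(3/4-\eta)(D^{-1/2}-\eta)-D\eta\ge D^{-1/2}/2.$$

Hence, except with probability $\exp(-ND^{-1/2}/16)$,

$$|L_\lambda\setminus S_\lambda|\ge ND^{-1/2}/4.\tag{11}$$

*All choices of $S_0$.* The number of sets $S_0$ is at most $(e/p_0)^{p_0N}\le2^{4\lambda p_0N\ln D}$. By (8), this is at most $2^{p_jN/2}$ for $1\le j<\lambda$, and it is also at most $\exp(ND^{-1/2}/32)$. Since $N\ge2^D$, a union bound shows that (11) holds for every $S_0$ with probability at least $0.9$.

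*Feasible sets.* Assume this event, and suppose that $T$ is feasible with weight at most $p_0N$. Put $S_0=T\cap L_0$. The set $T$ has at most $N/W$ nodes of weight $W$, and at most $N/(\Delta+1)$ nodes lie within distance $\lambda$ of them. Every other node of $L_\lambda$ is activated by time $\lambda$ from $S_0$ alone.

In the process started from $S_0$, no node is active before its distance from $L_0$. So the only neighbors of a node of $L_j$ that can be active at time $j-1$ are its inputs. By induction, the nodes of $L_j$ active at time $j$ belong to $S_j$. Thus $|L_\lambda\setminus S_\lambda|\le N/(\Delta+1)$, which contradicts (11). □

### 4.4. Proofs of the Lower Bounds

**Proof of Theorem 1(b), Theorem 1(c), and Theorem 2(b).** Put $R=p_0Q^\lambda/2$. For the empty game, Lemmas 4(ii) and 8 give an instance with $\mathrm{OPT}>Rz_F$.

For hardness, fix $\lambda,k,\Delta$. These determine $\varepsilon$, and the Unique Games Theorem then supplies $M$. The construction takes randomized polynomial time. By Lemmas 4(i) and 8, with probability at least $0.9$ we have $\mathrm{OPT}\le p_0N/R$ if the value is at least $1-\varepsilon$, and $\mathrm{OPT}>p_0N$ if the value is at most $\varepsilon$.

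A relaxation with gap at most $R$ distinguishes these cases. By Markov's inequality, so does an algorithm with expected ratio at most $R/10$, with error probability at most $0.2$. If either ran in polynomial time, we would have NP ⊆ BPP.

It remains to evaluate $R$. For fixed $k$, downward induction in (8) gives

$$p_j=\Theta\Big(D^{-\sum_{t=0}^{\lambda-1-j}k^{-t}}\,(\ln D)^{k^{-(\lambda-1-j)}}\Big),$$

because the first term of each minimum is smaller than the second by a power of $D$. As $Q$ and $D$ are both $\Theta(\Delta)$, we obtain $R=\Theta(\Phi(\Delta))$.

For Theorem 2(b), take $k=\lceil\ln\Delta\rceil$. Then $(p_j/12)^{1/k}\ge e^{-2\lambda}/12$, so (8) gives $p_j=\Omega((\ln D)^{j+2-\lambda}/D)$. Since $Q=\Theta(\Delta/\ln\Delta)$, we obtain $R=\Omega(\Delta^{\lambda-1}/(\ln\Delta)^{2\lambda-2})$. □

## 5. Conclusions

For fixed latency and bounded thresholds, one compact formulation is exact on trees and has worst-case integrality gap $\Theta(\Phi(\Delta))$. Given the Unique Games Theorem, no polynomial-time method improves this order unless NP ⊆ BPP.

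Three questions remain. First, our lower bounds use weights to keep seeds out of the upper layers, and we do not determine the best ratio for unit weights. Second, for unrestricted thresholds our bounds differ by a polylogarithmic factor. Third, our results concern the worst case, with constants that grow quickly in $\lambda$ and $k$. We have not tested whether the small gaps that Raghavan and Zhang (2022) observed on real networks persist for $\lambda\ge2$.

## Electronic Companion

## EC.1. Technical Proofs

We use three published facts about functions of strings with a fixed bias in $(0,1)$.

**(F1)** Influence is a convex function of $F$, and $\nabla_\ell$ commutes with $\mathcal N$. If $F$ takes values in $[0,1]$, then $\sum_\ell\mathrm{Inf}_\ell(\mathcal NF)\le1/\eta$. See O'Donnell (2014, chapters 2 and 8).

**(F2)** There is $\gamma\in(0,1]$, depending only on the bias and $\eta$, such that $\|\mathcal NF\|_{2+\gamma}\le\|F\|_2$ for all $M$ and all real-valued $F$. See Wolff (2007) or O'Donnell (2014, chapter 10).

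**(F3)** Let the pairs $(\chi_\ell,\omega_\ell)$ be independent copies of a distribution with full support on $\{0,1\}^2$ and correlation coefficient in $[0,\rho]$, where $\rho<1$. For every $\varepsilon'>0$ there is $\tau'>0$, independent of $M$, such that any $[0,1]$-valued $f,g$ with all influences at most $\tau'$ satisfy

$$\mathbb E[f(\chi)g(\omega)]\le(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\rho)}+\varepsilon'.$$

Indeed, theorem 1.14 of Mossel (2010) bounds the left side by $\varepsilon'$ plus the probability that two $\rho$-correlated standard Gaussians lie in half-lines of measures $\mathbb Ef$ and $\mathbb Eg$. Two-function Gaussian hypercontractivity (O'Donnell 2014, chapter 11) bounds that probability as displayed.

### EC.1.1. Proof of Lemma 3

The unfolding has at most $2D^\lambda$ entries. Expose it from the top. As long as no node has repeated, the entries of the next level are, given their types, independent uniform choices from classes of at least $1/\eta$ nodes. A repetition therefore has probability at most $4D^{2\lambda}\eta$.

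Next, fix an entry below the root, and condition on its parent $z'\in L_j$ and on the inputs of $z'$. Let $z''$ be the node in this entry. The other nodes of $L_j$ still choose independently. The expected number of them that choose $z''$ is at most $D$, because each input of a uniform node is uniform. So $z''$ is overloaded with probability at most $(e/4)^D$.

The total probability is at most $4D^{2\lambda}\eta+2D^\lambda(e/4)^D=e^{-\Omega(D)}$. □

### EC.1.2. Proof of Lemma 5

Write $\theta=8\lambda p_{j-1}$ and $\tilde F=\mathcal N^2F$.

*Replacing the masks.* We use the Lindeberg replacement method, as in Mossel (2010). Regard $\chi^1,\dots,\chi^D$ as the rows of a matrix. Its columns are independent. One column at a time, replace the mask by $D$ independent bits of bias $1/Q$. This preserves the joint law of any two entries of the column, and every row keeps bias $q_{j-1}$.

Fix $J\subseteq[D]$. When column $\ell$ is replaced, expand

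$$\prod_{h\in J}\tilde F(\chi^h)=\prod_{h\in J}\big(\mathbb E_\ell\tilde F(\chi^h)+\nabla_\ell\tilde F(\chi^h)\big).$$

A term with at most two factors $\nabla_\ell\tilde F$ involves at most two entries of the column, so its expectation is unchanged. All factors have absolute value at most one. By Hölder's inequality, every other term has expectation at most $\mathbb E|\nabla_\ell\tilde F|^3$ in absolute value, before and after the replacement. By (F1) and (F2),

$$\mathbb E|\nabla_\ell\tilde F|^3\le\mathbb E|\mathcal N\nabla_\ell\mathcal NF|^{2+\gamma}\le\mathrm{Inf}_\ell(\mathcal NF)^{1+\gamma/2}.$$

Summing over $\ell$, the expectation of the product changes by at most $2^{D+1}\tau^{\gamma/2}/\eta$. Choose $\tau$ so that this is at most $\eta/D^k$. The same bound holds with $1-\tilde F$ in place of $\tilde F$. After all replacements, the rows are independent given $\omega$.

*The case $j=\lambda$.* Here $\omega$ is the all-ones string, so the rows become independent. By (8),

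$$\Pr(Z=0)=\mathbb E\prod_{h=1}^D(1-\tilde F(\chi^h))\ge(1-\theta)^D-\eta\ge e^{-2\theta D}-\eta=D^{-1/2}-\eta.$$

*The case $j<\lambda$.* Let $\chi'$ be $\chi^1$ after one application of noise, and put

$$H(\omega)=\mathbb E[\tilde F(\chi^1)\mid\omega]=\mathbb E[\mathcal NF(\chi')\mid\omega].$$

A union bound over the $k$-subsets of $[D]$, followed by the replacement above, gives

$$\Pr(Z\ge k)\le D^k\,\mathbb E[H^k]+\eta.\tag{EC.1}$$

The pair $(\chi'_\ell,\omega_\ell)$ has full support. Its correlation coefficient is

$$(1-\eta)\sqrt{\frac{1-q_j}{Q-q_j}}\le\rho:=Q^{-1/2}.$$

We have $\nabla_\ell H=\mathbb E[\nabla_\ell\mathcal NF(\chi')\mid\omega]$, so $\mathrm{Inf}_\ell(H)\le\tau$ by Jensen's inequality. For $s\le k$, the map $t\mapsto t^s$ is $k$-Lipschitz on $[0,1]$, so $\mathrm{Inf}_\ell(H^s)\le k^2\tau$. Take $\tau$ small enough that (F3) applies to these functions with $\varepsilon'=\theta^k/4$.

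Since $\theta\ge D^{-2\lambda}$ and $k\le\lceil\ln\Delta\rceil$, we have $\theta^{-k\rho}\le3/2$ for large $\Delta$. We claim that $\mathbb E[H^s]\le(2\theta)^s$ for $1\le s\le k$. This holds for $s=1$, because $\mathbb EH=\mathbb EF$. For $s\ge2$, (F3) and induction give

$$\mathbb E[H^s]=\mathbb E[\mathcal NF(\chi')H(\omega)^{s-1}]\le\big(\theta(2\theta)^{s-1}\big)^{1-\rho}+\frac{\theta^k}4\le\frac{(2\theta)^s}2\,\theta^{-k\rho}+\frac{\theta^k}4\le(2\theta)^s.$$

By (EC.1) and (8), $\Pr(Z\ge k)\le(16\lambda Dp_{j-1})^k+\eta\le p_j/12+\eta$.

Only finitely many conditions were imposed on $\tau$, and none involves $M$. □

### EC.1.3. Proof of Lemma 6

The empty game has no coordinates, so every function is flat. Otherwise we follow the decoding argument of Khot et al. (2007).

Let $f'_u$ be the average defined like $F_u$, but over walks of length $2m-1$. Then $F_v(\chi)=\mathbb E_uf'_u(\pi_{vu}\chi)$ for a uniform neighbor $u$ of $v$. Let $\nu$ be the measure of the vertices $v$ for which $F_v$ is not flat. For each of them, choose $\ell(v)$ with $\mathrm{Inf}_{\ell(v)}(\mathcal NF_v)>\tau$. By convexity,

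$$\mathbb E_u\,\mathrm{Inf}_{\pi_{vu}(\ell(v))}(\mathcal Nf'_u)>\tau.$$

Influences are at most one. So for at least a $\tau/2$ fraction of the neighbors $u$, the label $\pi_{vu}(\ell(v))$ lies in the list $\{\ell:\mathrm{Inf}_\ell(\mathcal Nf'_u)\ge\tau/2\}$. By (F1), each list has at most $2/(\eta\tau)$ members.

Let each vertex $v$ independently take the label $\ell(v)$ with probability $1/2$, and a uniform member of its list otherwise. If the chosen option is unavailable, it takes any label. The expected fraction of satisfied edges is at least

$$\nu\cdot\frac\tau2\cdot\frac14\cdot\frac{\eta\tau}2=\frac{\nu\eta\tau^2}{16}.$$

This is at most $\varepsilon\le\eta^2\tau^2/16$, so $\nu\le\eta$. □

### EC.1.4. Proof of Lemma 7

Let $h=P^ma$, and let $v,u$ be the endpoints of a two-step walk started from $\mu$. Since $\|a\|_2\le1$,

$$\mathbb E(h(v)-h(u))^2=2\langle a,P^{2m}(I-P)a\rangle\le2\max_{0\le s\le1}s^{2m}(1-s)\le\frac1m.$$

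Choose $\theta$ uniformly in $[4\lambda p,8\lambda p]$ and put $U'=\{v:h(v)\le\theta\}$. The mean of $h$ is at most $p$, so Markov's inequality gives $\mu(U')\ge1-1/(4\lambda)$ for every such $\theta$. Finally,

$$\mathbb E_\theta\,\partial(U')\le\frac{\mathbb E|h(v)-h(u)|}{4\lambda p}\le\frac1{4\lambda p\sqrt m}.$$

Some value of $\theta$ therefore gives all three properties. □
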